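# Worst Case Delay Independent of the Number of Sessions: Optimal Tradeoffs Against Lookahead over Random Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much worst case delay $W$ a causal scheduler needs to match a $T$-slot lookahead policy when there are arbitrarily many sessions, each possibly a single packet. Data is divisible, slots can be time-shared, interference is arbitrary, and arrivals are arbitrary but do not anticipate the channel. For one-hop networks with i.i.d. channel states of unknown law, we give an algorithm that delivers to every session, in expectation, all but a fraction $O((T/W)^{5/6})$ of what the lookahead policy delivers. The constant is absolute. In multi-hop networks with i.i.d. channel states, a session that may use $L$ links falls short of the lookahead policy by a fraction $O(L(T/W)^{3/4}\log^{1/4}(W/T))$ of its arrivals. For stationary one-hop channels that have memory $O(T)$ and are independent of the arrivals, a virtual queue algorithm loses a fraction $O((T/W)^{1/2})$ of the weighted throughput. Among bounds that do not depend on the number of sessions, all three orders in $W$ are optimal, already for $T=2$.**

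***Index Terms*— Queueing analysis, deadlines, short-lived flows, online algorithms, wireless networks**

## I. INTRODUCTION

This paper asks whether a wireless scheduler can give near-optimal throughput with a worst case delay that does not grow with the number of sessions. The question matters most when sessions are numerous and short, so that none of them builds enough backlog to attract service.

Neely [1] obtains worst case delay bounds by adding an $\epsilon$-persistent virtual queue to Lyapunov optimization, and compares utility with that of a policy that knows each frame of $T$ slots in advance. The starvation of short-lived sessions is one motivation for that work. Its guarantee, however, charges for every session. With $M$ sessions, and rates and utility slopes of order one, the gap to the unconstrained lookahead utility is $O(MT/V+M\epsilon)$ and the delay is $W=O(V/\epsilon)$. The best choice of the parameters $V,\epsilon$ gives $O(M\sqrt{T/W})$. In a downlink of fixed total capacity, this says nothing until $W$ is of order $M^2T$. The packets of short sessions may meet the delay bound only by being dropped.

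Some dependence on $M$ is unavoidable for the arbitrary channel paths of [1], and also when slots cannot be time-shared (Section II-F). We show that it disappears when the channel is random and time-sharing is allowed, even though traffic remains arbitrary. The optimal losses are as follows.

| Network and channel | Loss against lookahead | Algorithm | Converse |
|---|---|---|---|
| One-hop, i.i.d. | $(T/W)^{5/6}$ | Theorem 1 | Theorem 2 |
| Multi-hop, i.i.d., boundedly many links per session | $(T/W)^{3/4}\log^{1/4}(W/T)$ | Theorem 3 | Theorem 4 |
| One-hop, stationary, memory $O(T)$ | $(T/W)^{1/2}$ | Theorem 5 | Theorem 6 |

One-hop losses are fractions of the lookahead throughput, and multi-hop losses are fractions of the arrivals. The converses match in $W$ for $T=2$. They match in $T/W$ for every even $T$ if block fading is allowed.

Averaging over $W/T$ frames suggests a loss of $\sqrt{T/W}$. The first two rows do better. Our algorithm solves the lookahead problem with recent channel states standing in for the unknown ones. Each state is thus used once as the present and later as part of an imagined frame, and its first-order effects in the two roles cancel.

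Related sample path guarantees appear in [2][3][4]. The tracking algorithms of [3][4] reuse past optimal decisions, with backlog bounds that grow with the number of users or network states. Max-weight scheduling can be unstable with short-lived flows [5], and [6] restores stability in a downlink without a worst case delay bound. Scheduling with fixed deadlines is treated in [7][8].

The closest techniques come from online allocation with random inputs, where losses have square-root order in the ratio of request size to budget [9][10][11]. Dimension-free versions are known for AdWords [12], and concave objectives are treated in [13]. Those works compare with an optimum over the whole horizon, so their square-root lower bounds do not apply here. Following an offline solution computed from past inputs and the current one is the idea of [10], and using history as a sample of the future appears in [14]. The new ingredients here are the cancellation, the tapered service profile that preserves it, and the converses.

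Section II treats one-hop networks, Section III treats multi-hop networks, and Section IV treats channels with memory.

## II. FORMULATION FOR ONE-HOP NETWORKS

There are $M$ sessions and slots $t\in\{0,1,2,\ldots\}$. On slot $t$ the scheduler sees a channel state $S(t)$, from a finite set of any size, and picks a rate vector in $\mathcal B(S(t))\subset\mathbb R_+^M$. Each $\mathcal B(s)$ is nonempty, compact, convex, and closed under decreasing coordinates. Convexity represents time-sharing within a slot. Data is divisible. An algorithm has *worst case delay* $W$ if data arriving on slot $t$ is either delivered by slot $t+W$ or dropped.

Frame $k$ consists of slots $kT,\ldots,kT+T-1$. Write $\boldsymbol S_k=(S_{k,1},\ldots,S_{k,T})$ for its channel states and $\boldsymbol a(k)=(a_m(k))$ for its total arrivals. We call this data *batch* $k$. Let $\mathcal H_k$ be the history before frame $k$ together with the arrivals of frame $k$.

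In Sections II and III, the states $S(t)$ are i.i.d. with unknown law. The states and the scheduler's random choices from frame $k$ onward are independent of $\mathcal H_k$. Arrivals are otherwise arbitrary, and may react to everything that happened in earlier frames. The channels of different users within a slot can be arbitrarily correlated.

### A. The T-Slot Lookahead Utility

A *lookahead rule* for batch $k$ is a list of functions $h^k_1,\ldots,h^k_T$ of $\boldsymbol s=(s_1,\ldots,s_T)$, determined by $\mathcal H_k$, such that:

$$h_p^k(\boldsymbol s)\in\mathcal B(s_p),\qquad \sum_{p=1}^T h_p^k(\boldsymbol s)\le \boldsymbol a(k) \tag{1}$$

Its expected delivery is $\boldsymbol u(k)\triangleq\mathbb E[\sum_p h_p^k(\boldsymbol S_k)\mid\mathcal H_k]$.

Let $g:\mathbb R_+^M\to\mathbb R$ be continuous, concave and non-decreasing, with $g(0)=0$. A rule is *optimal* if it maximizes $g(\frac1T\sum_p h_p^k(\boldsymbol s))$ for every $\boldsymbol s$. Let $util_k^*(T)$ be this maximum at $\boldsymbol s=\boldsymbol S_k$. This is the lookahead utility of [1] with the $\epsilon$-constraints removed, which can only increase it. Evaluating an optimal rule is a convex program that does not involve the channel law.

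### B. The Replay Algorithm

Let $N\triangleq\lfloor W/(3T)\rfloor$, assume $N\ge2$, and fix an integer $\lambda$ with $2\le\lambda\le N$. For integers $b$, define:

$$\theta_b\triangleq\frac{\max[N-|b-2N|,0]}{N^2}$$

These weights vanish unless $N<b<3N$, and they satisfy:

$$\sum_b\theta_b=1,\qquad \theta_b\le \frac1N,\qquad |\theta_{b+1}-\theta_b|\le \frac1{N^2} \tag{2}$$

On slot $p$ of frame $i$, do the following for every batch $k$ with $\theta_{i-k}>0$:

- (Scenarios) Draw $\lambda$ scenarios $\boldsymbol s$ independently. Each has $s_p=S_{i,p}$ and $s_q=S_{i_q,q}$ for $q\neq p$, where the $i_q$ are independent and uniform in the *window* $\{i-\lambda,\ldots,i-1\}$.
- (Transmission) Offer batch $k$ the rate vector equal to $\theta_{i-k}$ times the average of $h_p^k(\boldsymbol s)$ over these scenarios.
- (Dropping) At the end of frame $k+3N-1$, drop what remains of batch $k$.

By (1), (2) and convexity, the total offered vector lies in $\mathcal B(S_{i,p})$. The algorithm is causal, and its worst case delay is at most $3NT\le W$. It evaluates fewer than $2N\lambda$ rules per slot. Its treatment of batch $k$ involves only channel states that come after frame $k$.

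### C. Cancellation of Channel Fluctuations

Fix a batch $k$, condition on $\mathcal H_k$, and renumber the frames so that $k=0$. Let $f_1,\ldots,f_T$ be non-negative functions of $\boldsymbol s$ with $F\triangleq\sum_pf_p\le a$, and let $u\triangleq\mathbb E F(\boldsymbol S_0)$.

Let $x_b$ be the total that the algorithm offers in frame $b$ when it uses $f_p$ in place of $h_p^k$. Define also:

$$y_b\triangleq\frac{\theta_b}{\lambda^{T}}\sum_{i_1,\ldots,i_T=b-\lambda}^{b-1}F(S_{i_1,1},\ldots,S_{i_T,T}),\qquad \Delta(t)\triangleq\sum_{b\le t}(x_b-y_b)$$

The sum $\sum_b y_b$ is an average of complete lookahead outcomes, so it never exceeds $a$. The next lemma shows that the offered service stays close to it. We write $\|X\|\triangleq(\mathbb EX^2)^{1/2}$.

*Lemma 1:* (Cancellation) We have $\mathbb Ex_b=\theta_bu$, and:

$$\|\Delta(3N)\|\le\sqrt{au}\left[\frac{\sqrt3\,\lambda}{N^{3/2}}+\frac7{\sqrt{N\lambda}}\right] \tag{3}$$

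$$\mathbb E\max_t|\Delta(t)|\le a\left[\frac{\sqrt{8\lambda\log 6N}+\log 6N}{N}+\frac7{\sqrt{N\lambda}}\right] \tag{4}$$

*Proof:* See Appendix A. □

### D. Algorithm Performance

Let $\boldsymbol z(k)=(z_m(k))$ be the amounts of batch $k$ that the algorithm delivers.

*Theorem 1:* Use the replay algorithm with $\lambda=\lceil N^{2/3}\rceil$, and let $\eta\triangleq\min[1,10N^{-5/6}]$. Under the above assumptions, the worst case delay is at most $W$, and:

(a) For any lookahead rules, every session $m$ and every batch $k$ satisfy:

$$\mathbb E[z_m(k)\mid\mathcal H_k]\ge(1-\eta)\,u_m(k)$$

(b) If the rules are optimal and arrivals are bounded, then with probability 1:

$$\liminf_{K\to\infty}\left[g\Big(\frac1{KT}\sum_{k<K}\boldsymbol z(k)\Big)-\frac{1-\eta}{K}\sum_{k<K}util_k^*(T)\right]\ge0$$

Thus a delay of $O(T\delta^{-6/5})$ suffices for a relative loss of $\delta$. Part (a) needs no convergence time, and it applies to a session with only one packet.

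*Proof:* (a) Apply Lemma 1 to coordinate $m$ of the rule, with $a=a_m(k)$. We may assume $a>0$. The total offer $X=\sum_bx_b$ has mean $u=u_m(k)$. The whole batch is present before its service starts, so $z_m(k)=\min[X,a]$. Since $\sum_by_b\le a$, we have $X-a\le\Delta(3N)$. The Cauchy–Schwarz and Markov inequalities give:

$$u-\mathbb Ez_m(k)=\mathbb E[(X-a)1_{\{X>a\}}]\le\|\Delta(3N)\|\sqrt{u/a}$$

Because $N^{2/3}\le\lambda\le1.7N^{2/3}$, inequality (3) bounds this by $10N^{-5/6}u$.

(b) The vector $\boldsymbol z(k)$ is determined by $\mathcal H_{k+3N}$. Hence $\boldsymbol z(k)-\mathbb E[\boldsymbol z(k)\mid\mathcal H_k]$ is a bounded martingale difference sequence along each residue class of $k$ modulo $3N$, and its time average tends to zero with probability 1. The same holds for $util_k^*(T)-\mathbb E[util_k^*(T)\mid\mathcal H_k]$. Part (a), uniform continuity, monotonicity, concavity and $g(0)=0$ give:

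$$g\Big(\frac1{KT}\sum_{k<K}\boldsymbol z(k)\Big)\ge\frac{1-\eta}K\sum_{k<K}g(\boldsymbol u(k)/T)-o(1)$$

Finally, $g(\boldsymbol u(k)/T)\ge\mathbb E[util_k^*(T)\mid\mathcal H_k]$ by Jensen's inequality. □

### E. A Matching Converse

For the converses, $g$ is total throughput and arrivals are deterministic. Consider the expected delivery of the optimal lookahead rule from the first $K$ batches, minus that of a given algorithm, divided by the size of these batches. The *gap* of the algorithm is the $\liminf$ of this ratio as $K\to\infty$. All converses hold for randomized causal algorithms that know the channel law and all future arrivals. Throughout, $n\triangleq W+1$.

*Theorem 2:* For all $W\ge T\ge2$ there is a one-hop network with i.i.d. channel states in which every causal algorithm with worst case delay $W$ has gap at least $n^{-5/6}/100$.

We use two standard facts. If $U$ is a linear form in independent uniform signs whose coefficients have Euclidean norm $\Gamma$, then $\mathbb EU^4\le3\Gamma^4$. The Hölder and Paley–Zygmund inequalities therefore give:

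$$\mathbb E|U|\ge\Gamma/\sqrt3,\qquad \Pr[U\ge\Gamma/2]\ge3/32 \tag{5}$$

*Proof:* **The network.** The state is uniform on $\{1,\ldots,Q\}$, where $Q\ge1000n^3$. An index $j$ specifies a sign $\chi_j(s)$ for each state and a sign $\chi_j(s,s')=-\chi_j(s',s)$ for each pair of distinct states. Let $\mathbb E_j$ denote the average over all such indices, and define:

$$\phi_j(s,s')\triangleq\chi_j(s)-\chi_j(s')+\chi_j(s,s')$$

There are $n$ groups, each with one session for every $j$. In state $s$, an *option* consists of a group and a state $s'\ne s$. It gives rate $\frac12+\frac16\phi_j(s,s')\in[0,1]$ to session $j$ of that group, and nothing to other groups. The set $\mathcal B(s)$ consists of the vectors dominated by a time-sharing of options.

On the first slot of frame $k$, each session of group $k \bmod n$ receives $T/2$ units. A batch lives for $n$ slots, so batches of the same group never overlap.

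If the states of a frame are distinct, the lookahead rule can share each slot equally among the options that name the other $T-1$ states. Since $\phi_j$ is antisymmetric, this delivers the whole batch. The lookahead rule thus delivers an expected fraction of at least $1-n^2/(2Q)$.

**Removing lucky guesses.** Fix a causal algorithm and a batch. Let $S_1,\ldots,S_n$ be the states during its life, and let $w_t(s')$ be the fraction of its $t$-th slot given to its group with option $s'$. If two of these states coincide, reset all $w_t(s')$ to zero. Otherwise, reset $w_t(S_i)$ to zero for all $i>t$.

A coincidence has probability at most $n^2/(2Q)$. By causality, $\mathbb E\sum_{t<i}w_t(S_i)\le n^2/(2Q)$. The reset therefore costs each session an expected fraction of at most $n^2/Q$ of its data. From now on we use the reset values. Define:

$$v_t\triangleq\sum_{s'}w_t(s'),\qquad\Theta\triangleq\sum_tv_t,\qquad w_{ti}\triangleq w_t(S_i)\quad(i<t)$$

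$$U_j(\tau)\triangleq\sum_{t\le\tau}\sum_{s'}w_t(s')\phi_j(S_t,s')$$

Session $j$ is offered $\Theta/2+U_j(n)/6$.

**A sample path inequality.** View $U_j(n)$ as a linear form in the signs, with coefficient norm $\Gamma$. The sign $\chi_j(S_i)$ has coefficient $r_i\triangleq v_i-\sum_{t>i}w_{ti}$, and $\chi_j(S_t,S_i)$ has coefficient $w_{ti}$. Thus $\sum_ir_i^2+\sum_{i<t}w_{ti}^2\le\Gamma^2$. Since $\sum_{i<t}w_{ti}\le v_t$ for each $t$:

$$\sum_{i<t}(t-i)w_{ti}\le\sum_tt\,r_t\le n^{3/2}\Gamma$$

Hence the $w_{ti}$ with $t-i>n^{2/3}$ sum to at most $n^{5/6}\Gamma$. There are at most $n^{5/3}$ other pairs, so by Cauchy–Schwarz their sum is also at most $n^{5/6}\Gamma$. It follows that:

$$\Theta=\sum_ir_i+\sum_{i<t}w_{ti}\le3n^{5/6}\Gamma \tag{6}$$

**The loss.** Let $D\triangleq\mathbb E_j|(\Theta-T)/2+U_j(n)/6|$. Because $\mathbb E_jU_j(n)=0$, we have $|\Theta-T|\le2D$. Then $\mathbb E_j|U_j(n)|\le12D$, and (5) gives $\Gamma\le21D$. By (6), $T\le\Theta+2D\le65n^{5/6}D$. Using $\min[x,y]=(x+y-|x-y|)/2$, the average delivery per session is at most:

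$$\mathbb E_j\min\Big[\frac T2,\frac\Theta2+\frac{U_j(n)}6\Big]=\frac{T+\Theta}4-\frac D2 \tag{7}$$

The values of $\Theta$ for the first $K$ batches sum to at most $KT+n$. Sum (7) over these batches, divide by $KT/2$, and restore the cost of the reset. The gap is at least $n^{-5/6}/65-3n^2/(2Q)\ge n^{-5/6}/100$. □

This proof uses only the first four moments of the signs. A 4-wise independent family [17] therefore reduces the number of sessions to a polynomial in $W$.

### F. Discussion of the Assumptions

*Block fading.* Suppose the state is constant on aligned blocks whose length divides $T$, and is i.i.d. across blocks. Treating a block as one slot shows that Theorem 1 still holds. For even $T$ and blocks of length $T/2$, Theorem 2 applies with two blocks per frame and a life of $\lceil 2n/T\rceil$ blocks. The gap is then $\Omega((T/W)^{5/6})$. The same rescaling applies to Theorems 3, 4 and 6.

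*Arbitrary channels.* The classical example for online matching [18] rules out a guarantee independent of $M$. Let $T=2$ and take $n$ pairs of sessions. In frame $k$, both sessions of pair $k\bmod n$ receive one unit, and only this pair can be served. They share a unit rate on the first slot. On the second slot one of them, chosen by a fair coin, has unit rate. Lookahead delivers 2 units and a causal algorithm at most $3/2$ in expectation. The gap is at least $1/4$, however large $W$ is.

*Time-sharing.* In Theorem 2 with $T=2$, lookahead uses one option per slot. Suppose the algorithm must do the same, so that $v_t\in\{0,1\}$. Either $\Theta=0$ and $D=1$, or the last slot used has $r_i=1$ and $D\ge1/21$. By (7), the gap is at least $1/50$, however large $W$ is.

## III. MULTI-HOP NETWORKS

Now $\mathcal B(s)$ is a set of link rate vectors, with the same properties as before. Session $m$ has a source, a destination, and a set of $L_m$ links that it may use. Data received on a slot can be forwarded from the next slot onward. Delay is measured end to end.

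### A. The Multi-Hop T-Slot Lookahead Problem

A lookahead rule for batch $k$ assigns a rate $h^k_{p,e,m}(\boldsymbol s)\ge0$ to each session $m$ on each of its links $e$, with $(\sum_mh^k_{p,e,m}(\boldsymbol s))_e\in\mathcal B(s_p)$. For each $m$, the frame totals $(\sum_ph^k_{p,e,m}(\boldsymbol s))_e$ must be a sum of flows along simple source-destination paths, of total value at most $a_m(k)$. Let $u_m(k)$ be the conditional expectation of this value given $\mathcal H_k$.

As in [1], this benchmark only balances flow over the frame and need not respect the order of the hops. Both theorems below refer to this benchmark.

The replay algorithm sets the offered rate of each batch and session on each link exactly as before. A node that lacks data fills the offered rate with *null data*. Null data is stored and forwarded like real data, and discarded at the destination. All remaining data of batch $k$ is dropped at the end of frame $k+3N-1$.

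### B. Multi-Hop Performance

*Theorem 3:* With i.i.d. channel states and $\lambda=\lceil\sqrt{N/\log N}\,\rceil$, the worst case end-to-end delay is at most $W$. There is an absolute constant $C$ such that for all lookahead rules and all $m,k$:

$$\mathbb E[z_m(k)\mid\mathcal H_k]\ge u_m(k)-C\,L_m\,a_m(k)\,N^{-3/4}(\log N)^{1/4}$$

*Proof:* The delay bound follows from the dropping rule. Fix $m,k$ and let $a=a_m(k)$. Apply Lemma 1 on each link $e$ with $f_p=h^k_{p,e,m}$. This gives variables $x_{b,e}$, $y_{b,e}$ and $\Delta_e^*\triangleq\max_t|\Delta_e(t)|$. For each $b$, the vector $(y_{b,e})_e$ is a sum of simple path flows of total value at most $\theta_ba$.

The null data created at a node equals the largest excess, if positive, of its cumulative offered output over its initial data plus its input on earlier slots. At a relay during frame $t$, this excess is at most:

$$\sum_{e\text{ out}}\sum_{b\le t}x_{b,e}-\sum_{e\text{ in}}\sum_{b\le t-1}x_{b,e}\le\sum_{e\text{ in or out}}\Delta_e^*+\frac aN$$

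Here we used conservation of each flow $(y_{b,e})_e$ and $\theta_t\le1/N$. The source starts with $a$ units, and these flows remove at most $a$ from it, so its excess is at most $\sum_{e\text{ out}}\Delta^*_e$.

Each link has two ends, and at most $L_m$ nodes transmit. The total null data is therefore at most $2\sum_e\Delta_e^*+L_ma/N$. The expected amount of real and null data reaching the destination is $u_m(k)$. The result follows from (4). □

Dependence on $L_m$ cannot be avoided. Suppose a source receives one unit per slot and shares a unit rate among $R$ relays. On each slot one uniformly random relay has a unit link to the destination. Lookahead delivers one unit per slot, while a causal algorithm delivers at most $W/R$. Giving each relay its own session, with one unit of arrivals per slot, shows that the loss cannot be a small fraction of $u_m(k)$ either, even when $L_m=2$.

### C. Multi-Hop Converse

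*Theorem 4:* There is an absolute constant $c_0>0$ with the following property. For all $W\ge T\ge2$ there is a network with i.i.d. channel states and fixed two-hop routes in which every causal algorithm with worst case delay $W$ has gap at least $c_0n^{-3/4}(\log n)^{1/4}$.

*Proof:* Use the network of Theorem 2, with a private relay for every session. An option now gives session $j$ the rate $\frac12+\frac16\phi_j(s,s')$ on its first link and $\frac12$ on its second. Lookahead again delivers the whole batch when the states of the frame are distinct.

For each $\tau\in\{0,\ldots,n\}$, delivered data must cross the first link by slot $\tau$ or the second link after slot $\tau$. Reset the lucky guesses as before, at the same cost. Session $j$ then receives at most $\Theta/2+\min_\tau U_j(\tau)/6$.

Let $D\triangleq\mathbb E_j\max_\tau|U_j(\tau)|$. Since $U_j(0)=0$ and the signs are symmetric, the average delivery per session is at most $\Theta/2-D/12$. We claim that on every sample path:

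$$\Theta\le C_1n^{3/4}(\log n)^{-1/4}D \tag{8}$$

for an absolute constant $C_1\ge1$. The theorem follows from (8) by summing over batches as before and taking $Q$ large.

Let $\kappa\triangleq\lceil(\log n)/20\rceil$ and $\ell\triangleq\kappa\lceil\sqrt{n/\kappa^3}\,\rceil$, so that $\ell$ has order $\sqrt{n/\kappa}$. Split the life of the batch into $\lceil n/\ell\rceil$ intervals of length at most $\ell$. For an interval $I$ with last slot $\tau_I$, the coefficients of $(\chi_j(S_i))_{i\in I}$ in $U_j(\tau_I)$ form the vector:

$$\boldsymbol r_I\triangleq\Big(v_i-\sum_{t:\,i<t\le\tau_I}w_{ti}\Big)_{i\in I}$$

By (5), $|\boldsymbol r_I|_2\le\sqrt3D$ and $\sum_{i<t}w_{ti}^2\le3D^2$. At most $n\ell$ pairs $i<t$ lie in a common interval. Hence:

$$\Theta\le\sum_I|\boldsymbol r_I|_1+\sqrt{3n\ell}\,D,\qquad|\boldsymbol r_I|_1\le\sqrt{3\ell}\,D \tag{9}$$

Call $I$ *heavy* if $|\boldsymbol r_I|_1>4\sqrt{\ell/\kappa}\,D$. Following the splitting argument of [19], cut a heavy interval into at most $\kappa$ pieces of length at most $\ell/\kappa$, and apply (5) to each. With probability at least $\pi\triangleq(3/32)^\kappa$ over $j$, the signs $(\chi_j(S_i))_{i\in I}$ contribute at least $|\boldsymbol r_I|_1/(2\sqrt{\ell/\kappa})>2D$ to $U_j(\tau_I)$. With the same probability they contribute less than $-2D$.

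Reveal all other signs first, and then $\chi_j(S_1),\ldots,\chi_j(S_n)$ in order. Because of the reset, $U_j(\tau_I)$ does not involve $\chi_j(S_i)$ for $i>\tau_I$. So each heavy interval has conditional probability at least $\pi$ of giving $|U_j(\tau_I)|>2D$.

By Markov's inequality, $\max_\tau|U_j(\tau)|\le2D$ has probability at least $1/2$. The number $H$ of heavy intervals thus satisfies $(1-\pi)^H\ge1/2$, so $H\le1/\pi\le11n^{1/8}$. Substituting in (9):

$$\Theta\le\left[11n^{1/8}\sqrt{3\ell}+4\lceil n/\ell\rceil\sqrt{\ell/\kappa}+\sqrt{3n\ell}\right]D$$

Each term in brackets is $O(n^{3/4}\kappa^{-1/4})$. This proves (8). □

## IV. CHANNELS WITH MEMORY

Return to one-hop networks, and now let $N\triangleq\lfloor W/T\rfloor-2\ge1$. Assume that the sequence $(\boldsymbol S_i)$ is stationary. Say it has *memory $c$ frames*, for an integer $1\le c\le N$, if every function of $\boldsymbol S_i$ and every function of $(\boldsymbol S_0,\ldots,\boldsymbol S_{i-c})$ have correlation at most $1/N$ in magnitude. The scheduler knows $c$ but not the law.

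I.i.d. frames have $c=1$. Suppose instead that the users have independent stationary Markov channels, each with one-step maximal correlation at most $\rho<1$. The joint channel obeys the same bound [20], so the correlation condition holds with $c=1+\lceil\log N/(T\log(1/\rho))\rceil$ for any number of users.

The traffic is any finite set of packets, independent of the channel. Packet $j$ has a session, a size, and a value $\nu_j>0$ that is earned in proportion to the fraction delivered. Let $OPT$ be the largest expected value of a schedule that knows the entire future and serves each packet only in its arrival frame or the next. This covers $T$-slot lookahead, and also every clairvoyant schedule with worst case delay $T$.

### A. A Virtual Queue for Each Packet

Let $\epsilon\triangleq1/(NT)$ and $V\triangleq\sqrt{c/N}\le1$. A packet of frame $k$ is *active* in frames $k+1,\ldots,k+N+1$, and its remainder is then dropped. Its virtual queue starts at zero and, while the packet is active, evolves as:

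$$Z_j(t+1)=\max[Z_j(t)+x_j(t)-\epsilon,0]$$

Here $x_j(t)\ge0$ is the offered service as a fraction of the packet size. On each slot, choose offers to the active packets whose session rates lie in $\mathcal B(S(t))$ and which maximize the following concave function, breaking ties by a fixed rule:

$$\sum_j\nu_j\left[Vx_j(t)-\tfrac12Z_j(t+1)^2\right] \tag{10}$$

The quantity $V-Z_j$ grows by $\epsilon$ per slot, up to a cap, and falls with service. It is a per-packet form of the persistent queue in [1]. Comparing a greedy rule with a hypothetical policy that knows the law, as we do next, is standard (see [9]).

*Theorem 5:* Under the assumptions of this section, this algorithm has worst case delay at most $W$ and earns expected value at least $(1-12\sqrt{c/N})\,OPT$.

*Proof:* The delay is less than $(N+2)T\le W$. Condition on the traffic, and let $X_j\triangleq\sum_tx_j(t)$.

By induction $Z_j(t)\le V$, since otherwise reducing the last offer would improve (10). Hence $X_j\le(N+1)T\epsilon+V\le1+2V$. The delivered fraction therefore satisfies:

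$$\min[X_j,1]\ge X_j/(1+2V) \tag{11}$$

Take a schedule achieving $OPT$, and let $u_j\le1$ be the expected fraction of packet $j$ that it delivers. Let $h_p^k(\boldsymbol s)$ be the conditional expectation of the fractions it serves on slot $p$ of frame $k$, given $\boldsymbol S_k=\boldsymbol s$. Set $h_p^k=0$ for $k<0$. When $t$ is slot $p$ of frame $i$, define:

$$\boldsymbol x^*(t)\triangleq\frac1N\sum_{d=1}^Nh_p^{i-d}(\boldsymbol S_i)$$

This vector is feasible on slot $t$ and serves only active packets. It gives packet $j$ at most $2/N$ in any frame. By stationarity, its mean total in frame $i$ is some $Tm_{j,i}\le u_j/N$, and its mean overall total is $u_j$.

Let $e_j(t)\triangleq x_j^*(t)-m_{j,i}$. Since $m_{j,i}\le\epsilon$, the offer $x_j^*(t)$ would lead to a next backlog of at most $|Z_j(t)+e_j(t)|$. Compare the algorithm with $\boldsymbol x^*(t)$ in (10) and sum over $t$. The squared backlogs telescope, giving:

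$$V\sum_j\nu_j\mathbb EX_j\ge\sum_j\nu_j\Big[Vu_j-\tfrac12\sum_t\mathbb Ee_j(t)^2-\sum_t\mathbb E[Z_j(t)e_j(t)]\Big] \tag{12}$$

We have $\sum_t\mathbb Ee_j(t)^2\le\sum_t\mathbb Ex_j^*(t)^2\le2u_j/N$.

For the last sum, replace $Z_j(t)$ in frame $i$ by its value $\tilde Z_{j,i}$ at the end of frame $i-c$, taken as zero before activation. The total variation of $Z_j$ is at most $2X_j$, and $|e_j(t)|$ sums to at most $3/N$ over a frame. The replacement thus changes the sum by at most $6cX_j/N$.

The sum of $e_j(t)$ over frame $i$ is a mean-zero function of $\boldsymbol S_i$ with variance at most $2u_j/N^2$. Also $\mathbb E\tilde Z_{j,i}^2\le V\,\mathbb EX_j\le\mathbb EX_j$. Applying the memory assumption to the $N+1$ active frames gives:

$$\sum_t\mathbb E[Z_j(t)e_j(t)]\le\frac{6c}N\mathbb EX_j+\frac3N\sqrt{u_j\mathbb EX_j}$$

Substitute in (12), and use $1/N\le c/N=V^2$ and $\sqrt{xy}\le(x+y)/2$. This yields:

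$$(1+7.5V)\sum_j\nu_j\mathbb EX_j\ge(1-2.5V)\sum_j\nu_ju_j$$

Together with (11), this proves the theorem. □

### B. Converse for Channels with Memory

Dependence between just two consecutive slots restores the square-root loss.

*Theorem 6:* For $T=2$ and every $W\ge2$, there is a one-hop network with i.i.d. frames in which every causal algorithm with worst case delay $W$ has gap at least $1/(15\sqrt n)$.

*Proof:* Use the groups and arrivals of Theorem 2. Frame $i$ independently draws a uniform $\omega_i\in\{1,\ldots,Q\}$ and a uniform sign $\xi_i$. Its first slot reveals $\omega_i$. An option on that slot is a group and a sign $\zeta$, with rates $(1+\zeta\chi_j(\omega_i))/2$. The second slot reveals $\xi_i$. An option on that slot is a group, with rates $(1-\xi_i\chi_j(\omega_i))/2$. Lookahead takes $\zeta=\xi_i$ and delivers everything.

For batch $k$ and frame $i$, let $r_{k,i}$ be the time the batch gets with $\zeta=1$, minus its time with $\zeta=-1$, minus $\xi_i$ times its time on the second slot. If $\Theta_k$ is its total time, session $j$ is offered $\frac12\Theta_k+\frac12\sum_ir_{k,i}\chi_j(\omega_i)$.

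Suppose the $\omega_i$ in its life are distinct. The argument leading to (7), together with (5) and Cauchy–Schwarz, bounds its average delivery per session by:

$$\frac12+\frac{\Theta_k}4-\frac1{14\sqrt n}\sum_i|r_{k,i}|$$

Since $\sum_i|r_{k,i}|\le n$, coincidences add at most $n^{5/2}/(28Q)$ in expectation.

Let $\tau_i\le1$ be the time given to the first $K$ batches on the second slot of frame $i$. First-slot decisions are independent of $\xi_i$, so:

$$\mathbb E\sum_{k<K}|r_{k,i}|\ge\mathbb E\Big[-\xi_i\sum_{k<K}r_{k,i}\Big]=\mathbb E\tau_i$$

Also $\sum_{k<K}\Theta_k\le\sum_{i<K+n}(1+\tau_i)$. The resulting bound on delivery is largest when every $\tau_i=1$. Hence the gap is at least $1/(14\sqrt n)-n^{5/2}/(28Q)\ge1/(15\sqrt n)$. □

## V. CONCLUSIONS

With divisible data, time-sharing, and i.i.d. or short-memory channels, the delay needed to approach a lookahead policy does not depend on the number of sessions. The optimal loss exponent is $5/6$ for one-hop i.i.d. channels and $1/2$ for one-hop channels with memory. It is $3/4$, with a logarithmic correction, for multi-hop i.i.d. channels with boundedly many links per session. The converses use specially built rate regions, so particular networks may allow faster rates. Multi-hop networks with channel memory remain open.

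## APPENDIX A — PROOF OF LEMMA 1

Every scenario consists of the states of $T$ distinct slots, so it has the law of $\boldsymbol S_0$. This gives $\mathbb Ex_b=\theta_bu$. Let $\sigma^2\triangleq\sum_p\mathbb Ef_p(\boldsymbol S_0)^2$, and note that $\sigma^2\le au\le a^2$.

We use the Hoeffding decomposition [15][16]:

$$f_p=\sum_{A\subseteq\{1,\ldots,T\}}f_{p,A},\qquad\sum_{p,A}\|f_{p,A}\|^2=\sigma^2$$

Here $f_{p,A}$ depends only on $(s_q)_{q\in A}$, and has mean zero in each of these arguments when the others are fixed.

For a list of frames $\boldsymbol i=(i_q)_{q\in A}$, write $S[A,\boldsymbol i]\triangleq(S_{i_q,q})_{q\in A}$. Components evaluated at $S[A,\boldsymbol i]$ and $S[A',\boldsymbol i']$ are orthogonal unless $(A,\boldsymbol i)=(A',\boldsymbol i')$. Indeed, otherwise one of them has an argument that the other lacks, and we can integrate over it first.

Write $x_b=\bar x_b+\theta_b\gamma_b$, where $\bar x_b$ is the conditional mean of $x_b$ given all channel states. The components $f_{p,A}$ with $p\notin A$ contribute equally to $\bar x_b$ and $y_b$. Therefore, for $N<b<3N$:

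$$x_b-y_b=\theta_b\Big(\psi_b-\frac1\lambda\sum_{i=b-\lambda}^{b-1}\psi_i+\alpha_b-\beta_b+\gamma_b\Big)$$

where:

$$\psi_i\triangleq\sum_pf_{p,\{p\}}(S_{i,p})$$

$$\alpha_b\triangleq\sum_{|A|\ge2}\sum_{p\in A}\lambda^{1-|A|}\sum_{\boldsymbol i:\,i_p=b}f_{p,A}(S[A,\boldsymbol i])$$

$$\beta_b\triangleq\sum_{|A|\ge2}\lambda^{-|A|}\sum_{\boldsymbol i}\sum_{p\in A}f_{p,A}(S[A,\boldsymbol i])$$

All unspecified indices $i_q$ range over $\{b-\lambda,\ldots,b-1\}$.

**Higher-order terms.** In $\alpha_b$ the pair $(A,\boldsymbol i)$ determines $p$, so all terms are orthogonal and $\|\alpha_b\|^2\le\sigma^2/\lambda$. Each term has mean zero given the frames before $b$, so the $\alpha_b$ are martingale differences.

Given the channel, the scenarios are independent. Hence the $\gamma_b$ are also martingale differences, with $\|\gamma_b\|^2\le\sigma^2/\lambda$.

Doob's inequality bounds the $L^2$ norm of the maximum of a martingale by twice that of its final value. Since $\sum_b\theta_b^2\le1/N$, the largest absolute partial sums of $\theta_b\alpha_b$ and of $\theta_b\gamma_b$ each have norm at most $2\sigma/\sqrt{N\lambda}$.

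For $\beta_b$, orthogonality, Cauchy–Schwarz and $\lambda\ge2$ give:

$$\|\beta_b\|^2\le\sum_{|A|\ge2}|A|\lambda^{-|A|}\sum_{p\in A}\|f_{p,A}\|^2\le\frac{2\sigma^2}{\lambda^2}$$

The $\beta_b$ have mean zero. They are independent along each residue class of $b$ modulo $\lambda$, because the windows are then disjoint. Apply Doob's inequality to each class, and then Cauchy–Schwarz over the classes:

$$\Big\|\max_t\Big|\sum_{b\le t}\theta_b\beta_b\Big|\Big\|\le\frac{2\sqrt2\,\sigma}\lambda\sum_{r=1}^{\lambda}\Big(\sum_{b\equiv r}\theta_b^2\Big)^{1/2}\le\frac{2\sqrt2\,\sigma}{\sqrt{N\lambda}}$$

As $4+2\sqrt2<7$, we have shown:

$$\Big\|\max_t|\Delta(t)-\Lambda(t)|\Big\|\le\frac{7\sigma}{\sqrt{N\lambda}} \tag{13}$$

where, for $1\le t\le3N$:

$$\Lambda(t)\triangleq\sum_{i=1}^{t}d_i(t)\psi_i,\qquad d_i(t)\triangleq\theta_i-\frac1\lambda\sum_{b=i+1}^{\min[i+\lambda,t]}\theta_b$$

**First-order term.** The $\psi_i$ are independent, with mean zero and variance at most $\sigma^2$. By (2), $|d_i(t)|\le\lambda/N^2$ whenever $i\le t-\lambda$ or $t=3N$. Thus $\|\Lambda(3N)\|^2\le3\lambda^2\sigma^2/N^3$. Together with (13), this proves (3).

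In all cases $|d_i(t)|\le1/N$, so $\sum_id_i(t)^2\le3\lambda^2/N^3+\lambda/N^2\le4\lambda/N^2$. Hence $\Lambda(t)$ is a sum of independent centered terms $d_i(t)f_{p,\{p\}}(S_{i,p})$, each of magnitude at most $a/N$, with total variance at most $4\lambda a^2/N^2$.

We use the following consequence of Bernstein's inequality [21, Theorem 2.10 and Corollary 2.6]. Suppose each of $J$ random variables is a sum of independent centered terms bounded in magnitude by $B$, with total variance at most $v$. Then the expected maximum of these variables is at most $\sqrt{2v\log J}+B\log J$.

Apply this to the $6N$ variables $\pm\Lambda(t)$ and combine with (13). This proves (4). □
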